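# A Symmetry Proof of the No-Free-Lunch Theorems for Classical and Quantum Learning Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Du, Liu, Luo, Du and Tao formulated No-Free-Lunch (NFL) theorems for three protocols that learn a unitary under a fixed observable. We give one short argument for all three. A learner cannot detect the unitaries that fix its training states, so its average risk is a squared distance to their commutant. The argument yields exact risks and needs no assumed distribution for the learned unitary. We recover the restricted quantum bound in full, and the quantum bound except in one boundary case where it is false. We recover the classical bound, with its constant, under the phase hypothesis of the original proof. Without that hypothesis it is false: in dimension $d$, a classical learner can reach zero risk from $d+1$ examples.

## I. Introduction

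A learning algorithm can know no more about its target than its data reveal. NFL theorems quantify this limit by averaging the prediction error over all targets [2]. In quantum machine learning, the limit also depends on whether the responses are measurement statistics or quantum states.

Wang et al. [1] studied this dependence for classical learning protocols (CLC-LPs), restricted quantum learning protocols (ReQu-LPs) and quantum learning protocols (Qu-LPs). Their proofs, the only earlier ones we know, treat the protocols separately. They use second-moment Haar formulas, four-block expansions, QR factorizations and inverse Gram matrices. They also postulate a distribution for whatever training leaves undetermined.

We replace these computations by Schur's lemma and the Pythagorean theorem. Table I shows the outcome.

**Table I. Average risk in units of $\kappa$, defined in Eqn. (1), for $N<d$ linearly independent inputs from a unitarily invariant ensemble.**

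| Training states | Classical | Restricted quantum | Quantum |
|---|---|---|---|
| Non-orthogonal | $\ge\frac12(d^2-N^2-1)$ | $d^2-N^2-1$ | $d^2-N^2-1$ |
| Orthogonal | $d^2-N-1$ | $d^2-N-1$ | $d^2-N-1$ |

Our contributions are of two kinds.

- **A common proof.** Theorems 1–3, numbered as in Ref. [1], follow from two short lemmas and hold for every perfectly trained learner.
- **The limits of the statements.** Where we do not recover a statement as printed, we give a counterexample. The main one concerns the classical bound (Proposition 1).

Section II gives the preliminaries and related work, and Section III defines the problem. Section IV states the results and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation and symmetries

**Observables.** Let $d=2^n\ge2$. We regard the Hermitian $d\times d$ matrices as a Euclidean space with $\langle X,Y\rangle=\operatorname{Tr}(XY)$ and norm $\|\cdot\|$. For the observable $O$, put $O_0=O-\operatorname{Tr}(O)\mathbb I/d$ and

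$$
\Delta=d\operatorname{Tr}(O^2)-\operatorname{Tr}(O)^2=d\|O_0\|^2,\qquad
\kappa=\frac{2\Delta}{d^2(d+1)(d^2-1)}\ge\frac{2\Delta}{d^4(d+1)}\ge\frac{\Delta}{d^5}. \tag{1}
$$

We split $\|O_0\|^2=D+F$, where $D=\sum_j(O_0)_{jj}^2$ and $F=\sum_{j\ne l}|O_{jl}|^2$.

**The group of the inputs.** Given inputs $\rho_j=|\psi_j\rangle\langle\psi_j|$ for $j\in[N]$, with $N\ge1$, let $G$ be the group of unitaries commuting with every $\rho_j$.

Join two inputs by an edge if they are not orthogonal, and call the inputs *connected* if this graph is connected. Its components span mutually orthogonal subspaces $S_b$, whose sum we call $S$. A unitary lies in $G$ exactly when every $\psi_j$ is an eigenvector. Non-orthogonal eigenvectors of a unitary have the same eigenvalue. Hence $G$ consists of an arbitrary phase on each $S_b$ together with an arbitrary unitary on $S^\perp$.

**The commutant.** Let $\mathcal C$ be the space of Hermitian matrices commuting with $G$. These are the block diagonal matrices that are arbitrary on each $S_b$ and scalar on $S^\perp$. Therefore

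$$
c:=\dim\mathcal C=\sum_b(\dim S_b)^2+\mathbb 1(S^\perp\ne0)\le N^2+1. \tag{2}
$$

For orthonormal inputs, $\mathcal C=\operatorname{span}\{\mathbb I,\rho_1,\dots,\rho_N\}$ and $c=\min\{N+1,d\}$.

The average $\Pi X=\int_G gXg^\dagger\,\mathrm dg$ is self-adjoint, maps into $\mathcal C$, and fixes $\mathcal C$ pointwise. It is thus the orthogonal projection onto $\mathcal C$. It satisfies $\Pi(gXg^\dagger)=\Pi X$ for $g\in G$.

### B. Related work

#### 1. Quantum NFL theorems

Poland, Beer and Osborne [3] and Sharma et al. [4] bounded the average infidelity of a learned unitary $V$. They put $U^\dagger V$ in block form and integrate over the unknown block. The count $N^2+1$ and the equality of phases on non-orthogonal inputs appear in that line of work. Mandl et al. [5] identified the role of connectedness and obtained the linear dependence on $N$ for orthogonal inputs. Information-theoretic bounds were given in Refs. [6, 7].

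Ref. [1] adapts the block method to observables. It needs a separate argument for classical responses, which do not force $U^\dagger V$ into block form.

#### 2. Symmetry in identification and learning

Reich, Gualdi and Koch [8] used commutants to decide when input states identify a unitary. Mayer and Knill [9] expressed this criterion through the graph above. Treating a group average as an orthogonal projection in order to decompose a squared risk is also an established idea; see Elesedy and Zaidi [10] and, in quantum learning, Chen [11]. Lemma 1 below is standard Schur orthogonality.

The step we add is that $G$ hides the component of $U^\dagger OU$ orthogonal to $\mathcal C$, while perfect training fixes the component in $\mathcal C$.

## III. Problem setup for quantum dynamics learning

### A. Risk function

The target $U$ is Haar distributed and independent of the inputs. The risk of a hypothesis $V$ is

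$$
R_U(V)=\int\langle\psi|U^\dagger OU-V^\dagger OV|\psi\rangle^2\,\mathrm d\psi ,
$$

where $\psi$ is a Haar state. Throughout, $A=U^\dagger O_0U$ and $B=V^\dagger O_0V$.

A *learner* computes $V$ as a measurable function of the inputs, their responses and an independent random seed. It may use exact descriptions of all the density matrices in its data. It is *perfectly trained* if $V$ gives the same responses as $U$. We write $\bar R$ for the risk averaged over the target, the seed and the inputs. Fixed inputs are allowed as a special case.

### B. The three learning protocols

The protocols differ in the response to $\rho_j$.

- **CLC-LPs** receive the numbers $|\langle o_q|U|\psi_j\rangle|^2$ for $q\in[r]$, where $O=\sum_{q=1}^r\lambda_q|o_q\rangle\langle o_q|$ is a spectral decomposition.
- **ReQu-LPs** receive the state $U\rho_jU^\dagger$.
- **Qu-LPs** receive the state $U^\dagger\rho_jU$.

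In the two quantum protocols, perfect training matches each output vector up to a phase. The proofs in Ref. [1] cover two regimes. In the *aligned* regime these phases are equal, as connected inputs force them to be. In the *unaligned* regime they are independent and uniform, which by Section II A forces the inputs to be orthonormal.

### C. The bounds to be proved

The formal statements in the appendices of Ref. [1] are

$$
\bar R_{\rm C}\ge\Omega\big((d^2-N)\Delta/d^5\big), \tag{W1}
$$

$$
\bar R_{\rm RQ}\ge\frac{2\Delta}{d^4(d+1)}\times
\begin{cases}d^2-N^2-1&\text{(aligned)},\\ d^2-N-1&\text{(unaligned)},\end{cases} \tag{W2}
$$

$$
\bar R_{\rm Q}\ge L:=\frac{(d-N)\Delta+(N^2-N)F\,\mathbb 1(\text{unaligned})}{d^3(d+1)}. \tag{W3}
$$

Ref. [1] writes $O_{jl}^2$ where $F$ has $|O_{jl}|^2$, so our reading of (W3) is at least as strong. Its random model for $V$ in the quantum protocols is one particular learner, which draws uniformly from the unitaries consistent with the data.

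## IV. NFL theorems for quantum dynamics learning

### A. Two central lemmas

The first lemma turns risks into distances and distances into dimensions.

**Lemma 1.** *For all unitaries $U,V$,*

$$
R_U(V)=\frac{\|A-B\|^2}{d(d+1)}. \tag{3}
$$

*For fixed inputs and Haar distributed $U$,*

$$
\frac{2\,\mathbb E\|A-\Pi A\|^2}{d(d+1)}=\kappa(d^2-c). \tag{4}
$$

The second gives the cost of a symmetry that the learner cannot detect.

**Lemma 2.** *Let $X,Y$ be bounded random Hermitian matrices such that $(gXg^\dagger,Y)$ has the same law as $(X,Y)$ for every $g\in G$. Then $\mathbb E\|X-Y\|^2\ge\mathbb E\|X-\Pi X\|^2$. If also $\Pi X=\Pi Y$ and $\|X\|=\|Y\|$, then*

$$
\mathbb E\|X-Y\|^2=2\,\mathbb E\|X-\Pi X\|^2. \tag{5}
$$

### B. NFL theorem for classical learning protocols

**Theorem 1.** *For orthonormal inputs, every perfectly trained CLC-LP satisfies*

$$
\bar R_{\rm C}=\kappa\big(d^2-\min\{N+1,d\}\big)\ge\kappa(d^2-N-1).
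$$

*For arbitrary inputs, every CLC-LP satisfies $\bar R_{\rm C}\ge\frac\kappa2(d^2-N^2-1)$.*

The first assertion is (W1), with the explicit constant from Appendix D of Ref. [1]. For the second, note that

$$
d^2-N^2-1\ge d(d-N)\qquad(1\le N<d). \tag{6}
$$

Thus (W1) holds for all inputs, with constant $\varepsilon/2$, whenever $N\le(1-\varepsilon)d$.

The printed statement of (W1) does not restrict the inputs, but its proof rests on a *phase hypothesis*. It writes

$$
\langle\psi_j|U^\dagger|o_q\rangle=e^{i\gamma_j^{(q)}}\langle\psi_j|V^\dagger|o_q\rangle
$$

and, for each $q$, averages the $\gamma_j^{(q)}$ as uniform variables independent of one another, of $U$ and of the inputs. The next result shows that Theorem 1 covers every case allowed by this hypothesis, and that (W1) fails without it.

**Proposition 1.**

*(a) The phase hypothesis implies that the inputs are almost surely orthonormal.*

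*(b) Suppose that $r=d$, as holds for every invertible $O$. For $N\ge d+1$ independent Haar inputs, every perfectly trained CLC-LP has $\bar R_{\rm C}=0$.*

For example, (W1) is false for every non-identity Pauli observable and every $N$ with $d<N<d^2$.

**Remark.** Low rank does not rescue the bound. For $N\ge4d-4$ generic vectors $\psi_j$, the numbers $|\langle\psi_j|u\rangle|^2$ determine every $u\in\mathbb C^d$ up to a phase [12, Theorem 1.1]. Taking $u=U^\dagger|o_q\rangle$ gives zero risk for any $O$. This agrees with the zero classical error reported in Ref. [1] at $d=16$ and $N=64$.

### C. NFL theorem for restricted quantum learning protocols

**Theorem 2.** *For any fixed inputs, every perfectly trained ReQu-LP satisfies*

$$
\bar R_{\rm RQ}=\kappa(d^2-c).
$$

We always have $c\le N^2+1$, and $c\le N+1$ for orthonormal inputs. By Eqn. (1), both cases of (W2) follow, for any distribution of the inputs.

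The theorem also gives tightness. For $N<d$ linearly independent inputs that are connected or orthonormal, the risk is exactly $d^2/(d^2-1)$ times the corresponding bound in (W2).

**Remark.** "Unaligned" cannot be weakened to "not all phases are equal". Take $d-1$ connected, linearly independent inputs and one input orthogonal to them. Then $d^2-c=2d-2$, which is of smaller order than $d^2-N-1$.

### D. NFL theorem for quantum learning protocols

Here the distribution of the inputs matters. An average over all datasets naturally means a unitarily invariant ensemble. The calculation in Ref. [1] instead uses what we call the *coordinate ensemble*. One draws a uniform $N$-element set $J\subseteq[d]$. The inputs are the computational basis vectors indexed by $J$ (unaligned), or a connected basis of their span (aligned). We treat both ensembles.

**Theorem 3.** *For any fixed inputs, every perfectly trained Qu-LP satisfies*

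$$
\bar R_{\rm Q}=\frac{2\,\|O_0-\Pi O_0\|^2}{d(d+1)}. \tag{7}
$$

*(a) For a unitarily invariant ensemble, $\bar R_{\rm Q}=\kappa(d^2-\mathbb Ec)$, and (W3) holds in both regimes.*

*(b) For the coordinate ensemble,*

$$
\bar R_{\rm Q}=\frac{2}{d(d+1)}\left[\frac{\max\{d-N-1,0\}}{d-1}\,D+(1-p)F\right], \tag{8}
$$

*where $p=\frac{N(N-1)}{d(d-1)}$ in the aligned regime and $p=0$ in the unaligned regime. If $N\ne d-1$, then $L\le\bar R_{\rm Q}\le4L$.*

The exception in (b) is necessary. If $N=d-1$ and $O$ is diagonal but not scalar, then $\bar R_{\rm Q}=0<L$. For other $N$, the equality asserted in Ref. [1] holds up to a factor of four, and Eqn. (8) is its exact form.

### E. Separation between the learning protocols

**CLC-LPs and ReQu-LPs.** Their risks agree exactly on orthonormal inputs. On Haar inputs with $r=d$, they reach zero risk by $N=d+1$ and $N=d$ respectively. The quadratic separation in sample complexity claimed in Ref. [1] therefore fails for exact responses.

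**ReQu-LPs and Qu-LPs.** Let $O$ be diagonal and let the inputs be the whole computational basis. Then a Qu-LP has zero risk, while a ReQu-LP has risk $\kappa(d^2-d)$. This advantage depends on matching the inputs to $O$, since the two risks agree for every unitarily invariant ensemble.

## V. Conclusion

The three NFL theorems come from one orthogonal projection, and the counts $N+1$ and $N^2+1$ are values of its rank. The unrestricted classical bound is false, so we have proved it only for orthonormal inputs and for $N\le(1-\varepsilon)d$. We do not decide whether it holds for non-orthogonal inputs with $N\le d$ and $d-N=o(d)$. That case lies outside the hypothesis of the original proof.

---

***Roadmap.*** Appendices A and B prove the lemmas, and Appendices C–E prove the theorems. Appendix F proves Proposition 1, on which none of the other proofs depends. Inputs are fixed unless we explicitly average over them.

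## Appendix A: Proof of Lemma 1

Conjugation acts irreducibly on the $(d^2-1)$-dimensional space of traceless Hermitian matrices. Indeed, a nonzero invariant subspace contains a non-scalar diagonal matrix. Subtracting the copy with two unequal entries swapped gives a nonzero multiple of $|j\rangle\langle j|-|l\rangle\langle l|$, whose conjugates span the space.

Fix a traceless $X$. The quadratic form $Y\mapsto\mathbb E_U\langle U^\dagger XU,Y\rangle^2$ on this space is invariant under conjugation, and hence so are its eigenspaces. It is therefore a multiple of $\|Y\|^2$. Its trace is $\|X\|^2$, so

$$
\mathbb E_U\langle U^\dagger XU,Y\rangle^2=\frac{\|X\|^2\|Y\|^2}{d^2-1}.
$$

For Eqn. (3), take $Y=A-B$ and $X=|0\rangle\langle0|-\mathbb I/d$, which has $\|X\|^2=(d-1)/d$.

For Eqn. (4), take $X=O_0$ and sum over an orthonormal basis $Y$ of $\mathcal C^\perp$. This basis has $d^2-c$ elements, all traceless because $\mathbb I\in\mathcal C$. ∎

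## Appendix B: Proof of Lemma 2

The matrix $Z=Y-\Pi X$ is unchanged when $X$ is replaced by $gXg^\dagger$. Hence $\mathbb E\langle X,Z\rangle=\mathbb E\langle gXg^\dagger,Z\rangle$, and averaging over $g$ gives $\mathbb E\langle X-\Pi X,Z\rangle=0$. Since $X-Y=(X-\Pi X)-Z$,

$$
\mathbb E\|X-Y\|^2=\mathbb E\|X-\Pi X\|^2+\mathbb E\|Z\|^2 .
$$

This proves the inequality. Under the additional hypotheses,

$$
\|Z\|^2=\|Y\|^2-\|\Pi Y\|^2=\|X\|^2-\|\Pi X\|^2=\|X-\Pi X\|^2,
$$

which proves Eqn. (5). ∎

## Appendix C: Proof of Theorem 1 (classical learning protocols)

For $g\in G$, the target $Ug^\dagger$ is Haar distributed and gives the same responses as $U$. Thus $(Ug^\dagger,V)$ has the law of $(U,V)$, and $(gAg^\dagger,B)$ has the law of $(A,B)$. The inequality in Lemma 2 and Eqns. (2)–(4) give the bound for arbitrary inputs.

Now let the inputs be orthonormal and the training perfect. Then $A-B$ is orthogonal to every $\rho_j$ and to $\mathbb I$. These matrices span $\mathcal C$, so $\Pi A=\Pi B$. Since $\|A\|=\|B\|$, Eqns. (3)–(5) give $\bar R_{\rm C}=\kappa(d^2-c)$, with $c=\min\{N+1,d\}$. ∎

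## Appendix D: Proof of Theorem 2 (restricted quantum learning protocols)

Again $Ug^\dagger$ and $U$ give the same responses, so $(gAg^\dagger,B)$ has the law of $(A,B)$. Perfect training says that $W=V^\dagger U$ lies in $G$. Since $B=WAW^\dagger$, we have $\Pi A=\Pi B$ and $\|A\|=\|B\|$. Eqns. (3)–(5) give $\bar R_{\rm RQ}=\kappa(d^2-c)$. ∎

## Appendix E: Proof of Theorem 3 (quantum learning protocols)

Now $gU$ and $U$ give the same responses, so $W=UV^\dagger$ has the same law as $gW$. Perfect training says that $W\in G$. Apply Eqn. (5) to $X=WO_0W^\dagger$ and $Y=O_0$. Since $\|X-Y\|=\|A-B\|$ and $\|X-\Pi X\|=\|O_0-\Pi O_0\|$, Eqn. (3) gives Eqn. (7).

For the comparison with $L$, put $m=d-N$ and write

$$
d(d+1)L=\frac md\,D+\mu F,\qquad
\mu=\begin{cases}m/d&\text{(aligned)},\\ 1-N(m+1)/d^2&\text{(unaligned)}.\end{cases}
$$

In the unaligned regime $\frac12\le\mu\le1$, because $N(m+1)\le d(d+2)/4\le d^2/2$.

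**(a) Unitarily invariant ensembles.** In Eqn. (7), rotating the inputs by a unitary $T$ has the same effect as replacing $O_0$ by $T^\dagger O_0T$. Averaging over Haar $T$ with Eqn. (4) gives $\bar R_{\rm Q}=\kappa(d^2-\mathbb Ec)$, that is,

$$
d(d+1)\bar R_{\rm Q}=\frac{2(d^2-\mathbb Ec)}{d^2-1}\,(D+F).
$$

In the aligned regime we may assume $N<d$, since otherwise $L\le0$. The fraction is then at least $m/d$ by Eqns. (2) and (6). In the unaligned regime $c\le d$, so the fraction is at least $1$. Both cases give (W3).

**(b) The coordinate ensemble.** The projection $\Pi$ keeps each off-diagonal entry with probability $p$ and otherwise sets it to zero. These entries contribute $(1-p)F$ to $\mathbb E\|O_0-\Pi O_0\|^2$.

On the diagonal, $\Pi$ keeps $x_j=(O_0)_{jj}$ for $j\in J$ and replaces the other $m$ entries by their mean. The contribution is zero if $m=0$. Otherwise it is

$$
\mathbb E\,\frac1m\sum_{\substack{j<l\\ j,l\notin J}}(x_j-x_l)^2
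=\frac{m-1}{d(d-1)}\sum_{j<l}(x_j-x_l)^2=\frac{m-1}{d-1}\,D,
$$

where we used $\sum_jx_j=0$. This proves Eqn. (8).

We now compare the coefficients of $D$ and $F$ in $d(d+1)\bar R_{\rm Q}$ and $d(d+1)L$.

- For $D$, both vanish when $m=0$. When $m\ge2$, we have $\frac md\le\frac{2(m-1)}{d-1}\le\frac{2m}d$.
- For $F$ in the aligned regime, $1-p$ is the probability that at least one of two given indices lies outside $J$. Hence $\mu\le1-p\le2\mu$.
- For $F$ in the unaligned regime, $1-p=1$, so again $\mu\le1-p\le2\mu$.

Thus $L\le\bar R_{\rm Q}\le4L$ whenever $m\ne1$.

The lower bound also extends to connected, linearly dependent inputs spanning $k<N$ random coordinates. Eqn. (8) holds with $k$ in place of $N$, and the aligned $L$ decreases with $N$. In the exceptional case $k=d-1$, we have $N\ge d$ and so $L\le0$. ∎

## Appendix F: Proof of Proposition 1 (limits of the classical bound)

**(a)** Condition on the inputs, and fix $q$ and $j\ne l$. Put $u=U^\dagger|o_q\rangle$, $v=V^\dagger|o_q\rangle$ and $s=\langle\psi_l|\psi_j\rangle$. Applying Cauchy–Schwarz to $\psi_l$ and $v-\langle\psi_j|v\rangle\psi_j$ gives

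$$
|\langle\psi_l|v\rangle-s\langle\psi_j|v\rangle|^2\le1-|\langle\psi_j|v\rangle|^2 .
$$

Average over the phases with $U$ fixed. The cross term vanishes, leaving

$$
|\langle\psi_l|u\rangle|^2+|s|^2|\langle\psi_j|u\rangle|^2\le1-|\langle\psi_j|u\rangle|^2 .
$$

This holds for almost every unit vector $u$, and hence for all of them by continuity. At $u=\psi_j$ it reads $2|s|^2\le0$.

**(b)** We use a standard identifiability argument: $d$ inputs leave finitely many candidates, and one more input separates them.

Work in the basis $\{|o_q\rangle\}$. The tuples $E(U)=(U^\dagger|o_q\rangle\langle o_q|U)_{q\in[d]}$ form a compact manifold $M$ of dimension $d^2-d$. Each response is a probability vector, so the first $d$ responses define a smooth map $\Phi:M\to\mathbb R^{d(d-1)}$.

Tangent vectors at $E(U)$ correspond to curves $e^{i\tau H}U$, with $H$ Hermitian and zero on the diagonal. Put $v_j=U\psi_j$. Then $H$ lies in the kernel of $\mathrm d\Phi$ exactly when

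$$
\operatorname{Im}\big(\overline{(v_j)_q}\,(Hv_j)_q\big)=0\qquad\text{for all }j,q\in[d]. \tag{9}
$$

This condition does not depend on the normalization of the $v_j$.

We first exhibit one choice with trivial kernel. Take $v_j=(1,\dots,1)^{\mathsf T}+(1+i)|o_j\rangle$. Write $H=P+iQ$, with $P$ real symmetric and $Q$ real antisymmetric. Put $t_q=\sum_jQ_{qj}$, so that $\sum_qt_q=0$. For $q\ne j$, Eqn. (9) becomes

$$
t_q+P_{qj}+Q_{qj}=0 .
$$

Exchanging $q$ and $j$ and subtracting gives $2Q_{qj}=t_j-t_q$. Summing over $j$ gives $2t_q=-d\,t_q$. Hence $t=0$, then $Q=0$, and finally $P=0$.

Some maximal minor of the linear system (9) is therefore a nonzero polynomial in the real and imaginary parts of the $v_j$, homogeneous in each $v_j$. By Fubini's theorem, for almost all inputs, $\Phi$ is a local diffeomorphism outside a null subset of $M$. Its critical values form a null set by Sard's theorem, and so their preimage is null as well. For almost every $U$, the fiber of $\Phi$ through $E(U)$ is thus discrete and compact, hence finite.

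Every other point $E'$ of this fiber has $E'_q\ne E(U)_q$ for some $q$. The independent Haar input $\psi_{d+1}$ then satisfies $\langle\psi_{d+1}|E'_q-E(U)_q|\psi_{d+1}\rangle\ne0$ almost surely. Perfect training therefore forces $E(V)=E(U)$. This gives $V^\dagger OV=U^\dagger OU$, and the risk is zero. ∎

## References

[1] X. Wang, Y. Du, K. Liu, Y. Luo, B. Du and D. Tao, *Separable power of classical and quantum learning protocols through the lens of no-free-lunch theorem*, arXiv:2405.07226 (2024).

[2] D. H. Wolpert and W. G. Macready, *No free lunch theorems for optimization*, IEEE Trans. Evol. Comput. **1**, 67 (1997).

[3] K. Poland, K. Beer and T. J. Osborne, *No free lunch for quantum machine learning*, arXiv:2003.14103 (2020).

[4] K. Sharma, M. Cerezo, Z. Holmes, L. Cincio, A. Sornborger and P. J. Coles, *Reformulation of the no-free-lunch theorem for entangled datasets*, Phys. Rev. Lett. **128**, 070501 (2022).

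[5] A. Mandl, J. Barzen, F. Leymann and D. Vietz, *On reducing the amount of samples required for training of QNNs: Constraints on the linear structure of the training data*, arXiv:2309.13711 (2023).

[6] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, *Learning quantum states and unitaries of bounded gate complexity*, arXiv:2310.19882 (2023).

[7] X. Wang, Y. Du, Z. Tu, Y. Luo, X. Yuan and D. Tao, *Transition role of entangled data in quantum machine learning*, arXiv:2306.03481 (2023).

[8] D. M. Reich, G. Gualdi and C. P. Koch, *Minimum number of input states required for quantum gate characterization*, arXiv:1305.3222 (2013).

[9] K. Mayer and E. Knill, *Quantum process fidelity bounds from sets of input states*, arXiv:1805.04491 (2018).

[10] B. Elesedy and S. Zaidi, *Provably strict generalisation benefit for equivariant models*, arXiv:2102.10333 (2021).

[11] Z. Chen, *Symmetry discovery in quantum learning: Observable-level and task-level inference from finite measurements*, arXiv:2610.00157 (2026).

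[12] A. Conca, D. Edidin, M. Hering and C. Vinzant, *An algebraic characterization of injectivity in phase retrieval*, Appl. Comput. Harmon. Anal. **38**, 346 (2015), arXiv:1312.0158.
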